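# Inverse DEA under persistent efficiency: minimax rates, up to logarithms, for input estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse DEA estimates the inputs that a Decision Making Unit (DMU) needs for new outputs when its efficiency is unchanged. We study how accurately this can be done when the efficiency refers to an unknown convex technology. Let $d$ be the number of inputs and outputs minus one, or minus two under constant returns to scale. With one observation on each of $n$ units, the worst-case mean error is at least of order $n^{-2/(d+2)}$. Now suppose that independent units are observed twice, with the same technology and the same efficiency, and that their positions and changes have a positive density which is Lipschitz in the position. We construct a rule whose mean error over interior plans is, up to logarithmic factors, at most $n^{-2/d}$ for $d\ge3$, $n^{-5/6}$ for $d=2$ and $n^{-1}$ for $d=1$. The frontier need not be smooth, no unit need be near it, and the observed changes may be arbitrarily small. The exponent is optimal for $d\ge3$. For $d\le2$ it is optimal when the changes have size at most $1/n$.

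*Keywords:* Data Envelopment Analysis (DEA); Inverse DEA; Persistent efficiency; Minimax rate

## 1. Introduction

Data envelopment analysis (DEA) replaces an unknown technology by the smallest convex, freely disposable set containing the observations, and measures efficiency against that set (Charnes et al., 1978; Banker et al., 1984).

Wei et al. (2000) posed the inverse question: how much input does a unit need if its outputs change and its efficiency does not? They answered it by a multiple objective linear program (MOLP). Hadi-Vencheh et al. (2008) showed that a weakly efficient solution of this MOLP can change the efficiency index, whereas a strongly efficient solution preserves it. The later literature is reviewed by Emrouznejad et al. (2023). A stated purpose of these models is to plan resources without knowing the production function. Their theorems, however, concern the index computed from the data. They do not say how close the answer is to what the unit really needs.

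The available statistical theory treats the frontier as the boundary of a sample. If units occur with positive density up to a sufficiently smooth $d$-dimensional frontier, DEA converges at the rate $n^{-2/(d+2)}$ (Korostelev et al., 1995; Kneip et al., 1998; see Simar and Wilson, 2026, for a survey). This theory makes no use of the premise of inverse DEA, namely that a unit keeps its efficiency when it changes its plan.

This paper shows that the premise itself gives a better answer, provided it also holds for one past change of each unit. Under the assumptions of Section 2 we obtain three conclusions. Firstly, nothing has to be assumed about the levels of efficiency, and all units may be far from the frontier. Secondly, for $d\ge3$ the minimax mean error is $n^{-2/d}$ up to logarithms, however small the past changes were. Knowing that every unit lay exactly on the frontier would not improve this exponent. Thirdly, $d=3$ is the threshold for attaining $n^{-2/d}$: for very small changes the exact exponents are $5/6$ when $d=2$ and $1$ when $d=1$. We also show that a technology which merely fits all the data can have error of order $n^{-1/d}/\log n$. To our knowledge, these are the first minimax rates for inverse DEA.

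Removing a time-invariant efficiency by differencing is standard in panel models with noise (Schmidt and Sickles, 1984). Nonparametric panel frontiers are treated by Kneip and Simar (1996) and Eskelinen and Kuosmanen (2013). The exponent $2/d$ is classical in convex approximation (Dudley, 1974), and Bonito et al. (2026) study the recovery of convex functions from exact values. Here no value of the function is observed, only differences over possibly tiny distances. A threshold at dimension three is known for noisy relative measurements on lattices (Barooah and Hespanha, 2007). Our rule corrects a first fit by averaging fresh residuals, an idea from Monte Carlo integration (Bakhvalov, 1959).

The paper proceeds as follows. Section 2 states the problem and gives an example. Section 3 constructs the rule and bounds its error, allowing for some drift in efficiency. Section 4 proves the lower bounds. Section 5 treats output estimation, and Section 6 specializes the results to a familiar application.

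## 2. Statement of the problem

A *technology* is a closed convex set $T\subset\mathbb R^m_+\times\mathbb R^s_+$ with free disposal of inputs and outputs. The true efficiency of a positive plan $(x,y)$ is
$$\theta_T(x,y)=\inf\{\theta>0:(\theta x,y)\in T\}.$$
Suppose a unit with plan $(X_o,Y_o)$ is to produce $\beta_o$. We seek $\alpha_o$ with $\theta_T(\alpha_o,\beta_o)=\theta_T(X_o,Y_o)$. The usual inverse DEA model solves this equation with the DEA hull of the data in place of $T$.

**Example 1.** Let $T=\{(x,y)\ge0:x\ge y^2\}$, and consider three DMUs with plans $(2,1)$, $(10,3)$ and $(8,1)$. The BCC index of the third is $1/4$. If its output is raised to $2$, the usual model assigns it the input $24$. But its true efficiency is $1/8$, so it needs $32$.

Now suppose the first DMU has also been observed at $(8,2)$, with the same true efficiency. This plan lies inside the DEA hull, so pooling the observations still gives $24$. Yet it shows that raising the output from $1$ to $2$ multiplies the required input by four, which gives the correct answer.

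To use such information in general, define the *profile* $z$ and the *level* $\ell$ of a plan by
$$z=(x_2/x_1,\dots,x_m/x_1,\;y),\qquad \ell=x_1,\qquad d=m+s-1.$$
If $T$ is known to be a cone (constant returns to scale), use instead
$$z=(x_2/x_1,\dots,x_m/x_1,\;y_2/y_1,\dots,y_s/y_1),\qquad \ell=x_1/y_1,\qquad d=m+s-2.$$
We assume $d\ge1$. Let $(x(z),y(z))$ be the plan with profile $z$ and $x_1=1$, and also $y_1=1$ in the second case. It is affine in $z$. With $f_T(z)=\log\theta_T(x(z),y(z))$, we have in both cases
$$\log\theta_T(x,y)=f_T(z)-\log\ell. \tag{1}$$

We translate and rescale the profile coordinates once and for all, so that the cubes $K_t=[-t,t]^d$, $t\le4$, correspond to positive plans. Fix a constant $A$ and a closed ball $B$ of positive radius contained in the unit ball of $\mathbb R^d$.

**Definition 1.** Let $0<\delta\le1/(100d)$ and $0\le\sigma_0\le\sigma\le1$. The model $\mathcal M(\delta,\sigma,\sigma_0)$ consists of all technologies and sampling laws with the following properties.

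(A1) $|f_T|\le A$ on $K_4$.

(A2) There are $n$ independent, identically distributed units, each observed at two positive plans in $T$. The profiles of unit $j$ are $Z_j$ and $Z_j'=Z_j+\delta U_j$. The pair $(Z_j,U_j)$ has an unknown density $P$ on $K_2\times B$, with
$$A^{-1}\le P\le A,\qquad |P(z,u)-P(z',u)|\le A|z-z'|.$$

(A3) The true efficiencies $\theta_j,\theta'_j$ of the two plans satisfy $\log(\theta_j'/\theta_j)=\delta\xi_j$, where $|\xi_j|\le\sigma$ and $|\mathbb E(\xi_j\mid Z_j,U_j)|\le\sigma_0$.

The premise of inverse DEA is the case $\sigma=0$. The efficiencies are unobserved and may depend on $(Z_j,U_j)$ in any way. The ball $B$ need not contain the origin, so all outputs may be growing.

An inverse DEA question specifies a present profile $a$ and a new profile $b$. The latter consists of the target outputs and the desired input mix. By Eq. (1), efficiency is preserved exactly when the level is multiplied by $\exp(f_T(b)-f_T(a))$. The customary condition $\alpha_o\ge X_o$ only restricts which mixes are acceptable.

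**Definition 2.** A *rule* is a function $\widehat\Delta(a,b)$ computed from the data. It multiplies the level by $\exp\widehat\Delta(a,b)$. Its *risk* is
$$\mathcal R(\widehat\Delta)=\mathbb E\,\big|\widehat\Delta(a,b)-f_T(b)+f_T(a)\big|,$$
where $a,b$ are uniform on $K_1$ and independent of each other and of the data.

Thus the risk is the mean logarithmic error in the allocated inputs. It is also the mean absolute change in the logarithm of true efficiency that the allocation would require.

Below, $c$ and $C$ are positive constants depending only on $m,s,A,B$ and the coordinates. In particular they do not depend on $n,\delta,\sigma,\sigma_0$. We write $F\lesssim G$ or $F=\tilde O(G)$ if $|F|\le C(\log n)^CG$. For a set, $|\cdot|$ denotes Lebesgue measure. We take $n$ sufficiently large and put
$$h=n^{-1/d},\qquad D\psi(z,u)=\frac{\psi(z+\delta u)-\psi(z)}{\delta}.$$
We call $(z,u)$ a *move*, with ends $z$ and $z+\delta u$.

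## 3. Proposed solution

Let $\kappa=1$ if $d=1$, $\kappa=5/6$ if $d=2$, and $\kappa=2/d$ if $d\ge3$.

**Theorem 1.** *There is a rule, not depending on $\sigma$ or $\sigma_0$, such that throughout $\mathcal M(\delta,\sigma,\sigma_0)$*
$$\mathcal R(\widehat\Delta)\le C(\log n)^C\Big[n^{-\kappa}+\sigma_0+\sigma\big(\delta+n^{-1/\max\{d,2\}}\big)\Big].$$
*In particular, if efficiencies are unchanged, the risk is at most $C(\log n)^Cn^{-\kappa}$, uniformly in $\delta$.*

We first reduce the problem to one about convex functions.

**Lemma 1.** *There are constants $\Lambda,L$ such that, under* (A1), *$f_T+\Lambda|z|^2$ agrees on $K_3$ with a convex $L$-Lipschitz function $\varphi$ on $\mathbb R^d$.*

**Proof.** Put $F=\exp f_T$ and fix $z_0\in K_3$. The plan $(F(z_0)x(z_0),y(z_0))$ is a boundary point of $T$. Let $w\cdot y-v\cdot x\le w_0$ be a supporting inequality there, with $(v,w)\ne0$. Free disposal gives $v\ge0$, and $w_0=0$ if $T$ is a cone. The affine function $M(z)=w\cdot y(z)-w_0$ satisfies
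$$M(z)\le F(z)\,v\cdot x(z)\quad(z\in K_4),$$
with equality at $z_0$. If $v=0$, then $M$ has an interior maximum equal to zero. It then vanishes identically, which forces $w=0$. Hence $v\neq0$, and we normalize $v\cdot x(z_0)=1$.

Now $v$ is bounded, $M\le C$ on $K_4$, and $M(z_0)\ge c$. Therefore $|\nabla M|\le C$. On a ball of fixed radius about $z_0$, the function $\log M(z)-\log(v\cdot x(z))$ has bounded first and second derivatives and touches $f_T$ from below. Since $f_T$ is bounded, there are a constant $\Lambda$ and a bounded vector $\pi$ such that
$$f_T(z)\ge f_T(z_0)+\pi\cdot(z-z_0)-\Lambda|z-z_0|^2\qquad(z\in K_4).$$
Adding $\Lambda|z|^2$ makes the right side affine, with bounded slope. Let $\varphi$ be the supremum of these affine functions over $z_0\in K_3$. □

Let $\ell_j,\ell'_j$ be the two levels of unit $j$. By Eq. (1), the data give us
$$W_j:=\frac{\log(\ell_j'/\ell_j)+\Lambda(|Z_j'|^2-|Z_j|^2)}{\delta}=D\varphi(Z_j,U_j)-\xi_j.$$
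Halving $n$ affects only constants, so we suppose that there are two groups of $n$ units. The rule has three steps.

*Step 1.* List the profiles of the first group as $z_j=Z_j$ and $z_{n+j}=Z_j'$. Solve the following linear program in the variables $t,g_i,\pi_i$, breaking ties in a fixed way:
$$\begin{aligned}(LP)\quad\min\ &t\\ \text{s.t. }&|g_{n+j}-g_j-\delta W_j|\le\delta t,&&j\le n,\\ &g_k\ge g_i+\pi_i\cdot(z_k-z_i),\quad\|\pi_i\|_\infty\le L,&&i,k\le2n.\end{aligned}$$
Put $g(z)=\max_i\{g_i+\pi_i\cdot(z-z_i)\}$ and $e=\varphi-g$. The function $\varphi$ provides a feasible solution with $t=\sigma$. Hence
$$|De(Z_j,U_j)|\le2\sigma\quad\text{for all units of the first group.} \tag{2}$$

*Step 2.* Divide $K_1$ into equal cubes $Q$ whose side $\rho$ lies between $\max\{\delta,h\log^2n\}$ and twice that number. Put $N=\lfloor |B|n\rho^d/(2A)\rfloor$. For each $Q$, take the first $N$ units of the second group with $Z_j\in Q$, and compute from them
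$$R_j=W_j-Dg(Z_j,U_j),\qquad G_Q=\frac1N\sum U_jU_j^t,\qquad\gamma_Q=\Gamma(G_Q)\,\frac1N\sum U_jR_j.$$
Here $\Gamma(G)$ is obtained by raising all eigenvalues of $G$ below $c_0$ to $c_0$ and inverting. The constant $c_0>0$ is chosen so that (A2) implies $\mathbb E(UU^t\mid Z)\succeq2c_0I$. The map $\Gamma$ is bounded and Lipschitz. If some cube has fewer than $N$ units, set all $\gamma_Q=0$.

*Step 3.* Fix a smooth probability density $\omega$ supported in the interior of $K_1$. We use the truncated kernel of Sobolev's integral representation,
$$J(a,z)=\int_\rho^1t^{-d-1}(a-z)\,\omega\Big(a+\frac{z-a}{t}\Big)dt,\qquad J_Q(a)=\int_QJ(a,z)\,dz.$$
Set
$$S(a)=\sum_QJ_Q(a)\cdot\gamma_Q,\qquad \hat f(a)=g(a)+S(a)-\Lambda|a|^2,\qquad\widehat\Delta(a,b)=\hat f(b)-\hat f(a).$$

To analyse Step 1 we need a covering adapted to a convex function. Related counts of caps by volume appear in Arya et al. (2022). The use of the Hessian determinant of a log-Laplace transform follows Klartag (2006). For an ellipsoid $E$, we write $tE$ for its dilation about its centre.

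**Lemma 2.** *Let $\psi$ be convex and $C$-Lipschitz on $\mathbb R^d$, and let $ch^2\le\varepsilon\le1$. Then $K_{3/2}$ is covered by finitely many ellipsoids $E_k\subset K_2$, with centres $o_k$ and shortest semi-axes $r_k$, such that*
$$\psi(o_k+w)+\psi(o_k-w)-2\psi(o_k)\le\varepsilon\quad\text{whenever }o_k+w\in3E_k, \tag{3}$$
$$\sum_k|E_k|\lesssim1,\qquad\sum_k|E_k|^{-1}\lesssim\varepsilon^{-d},\qquad\sum_k|E_k|r_k^{-2}\lesssim\varepsilon^{-1}. \tag{4}$$

**Proof.** Let $\tau=c'\varepsilon/\log(2/\varepsilon)$, with $c'$ small, and $\psi^*(\pi)=\max_{z\in K_4}\{\pi\cdot z-\psi(z)\}$. Define
$$\Phi_0(z)=\log\int_{|\pi|\le \operatorname{Lip}(\psi)+1}\exp\frac{\pi\cdot z-\psi^*(\pi)}{\tau}\,d\pi,\qquad\Phi=\Phi_0+\frac{|z|^2}{2\tau}.$$
For $z\in K_4$, the function $\pi\cdot z-\psi^*(\pi)$ is $C$-Lipschitz in $\pi$. It attains its maximum $\psi(z)$ at a subgradient of $\psi$. Integrating over a ball of radius $\tau$ about that subgradient gives the lower half of
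$$|\tau\Phi_0-\psi|\le C\tau\log(2/\tau)\quad\text{on }K_4, \tag{5}$$
and the upper half is immediate. Also $H:=\nabla^2\Phi\succeq I/\tau$, and $|\nabla\Phi|\le C/\tau$ on $K_4$.

The second and third derivatives of $\Phi_0$ along a line are the central moments of a log-concave random variable. A centred log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). Thus $\Phi$ is self-concordant. Put $\|w\|_z^2=w^tH(z)w$. By Nesterov and Nemirovskii (1994, Theorem 2.1.1), the norms $\|\cdot\|_z$ and $\|\cdot\|_{z+w}$ differ by a factor at most $2$ when $\|w\|_z\le1/2$.

Write $E(z,t)=\{z+w:\|w\|_z\le t\}$. Choose a maximal family of disjoint ellipsoids $E_k'=E(o_k,1/30)$ with $o_k\in K_{3/2}$, and put $E_k=5E'_k$. For $z\in K_{3/2}$, the ellipsoid $E(z,1/30)$ meets some $E_k'$. Comparing norms through a common point gives $\|z-o_k\|_{o_k}\le4/30+1/30$. So the $E_k$ cover $K_{3/2}$. They lie in $K_2$ because $H\succeq I/\tau$.

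On $3E_k=E(o_k,1/2)$, the second differences of $\Phi$ at $o_k$, and hence those of $\Phi_0$, are at most $1$. With Eq. (5), this gives Eq. (3) for small $c'$. On $E_k'$ we have $\det H\ge c|E_k|^{-2}$ and $\operatorname{tr}H\ge cr_k^{-2}$. Injectivity of $\nabla\Phi$ and the divergence theorem give
$$\int_{K_2}\det H=|\nabla\Phi(K_2)|\le C\tau^{-d},\qquad\int_{K_2}\operatorname{tr}H\le C\tau^{-1}.$$
Summing over the disjoint sets $E'_k$ proves Eq. (4). □

Let $\Omega=K_{4/3}\times B$. All norms of $De$ are taken on $\Omega$. Put $p=d/(d-1)$ if $d\ge2$, and $p=2$ if $d=1$.

**Lemma 3.** *With probability at least $1-n^{-2}$,*
$$\rho\|De\|_1+n^{1/p-1}\|De\|_p\lesssim n^{-\kappa}+\sigma(\rho+n^{1/p-1}).$$

**Proof.** (i) *A property of the sample.* Let $\mathcal C_M$ consist of all products of an ellipsoid and a ball, and all sets
$$\bigcup_{k,l\le M}\big\{(z,u):z\in E_k,\ z+\delta u\in E_l,\ |e_l(z+\delta u)-e_k(z)|>\tau\big\}, \tag{6}$$
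with arbitrary ellipsoids $E_k$, affine functions $e_k$ and real $\tau$. The membership of $2n$ given points is decided by the signs of $O(nM^2)$ linear forms in $O(M)$ coefficients. So, for $M\le n$, the class cuts out at most $n^{CM}$ subsets of these points.

If a class cuts out at most $\Pi$ subsets of any $2n$ points and $\alpha n\ge8$, then the probability that $n$ independent points miss some member of probability greater than $\alpha$ is at most $2\Pi\,2^{-\alpha n/2}$ (Blumer et al., 1989, Appendix A2). Hence, with probability at least $1-n^{-2}$, the following holds for all $M$:

> Every member of $\mathcal C_M$ containing no move of the first group meets $K_2\times B$ in measure at most $C_1M\log n/n$.

For $M>n$ this is trivial. We work on this event, which does not depend on $g$.

Apply Lemma 2 to $\psi=\varphi+g$, with $\varepsilon$ to be chosen. Subtract from each of $\varphi$ and $g$ a supporting affine function at $o_k$. By Eq. (3), both remainders are convex with values in $[0,\varepsilon]$ on $3E_k$. So there is an affine $e_k$ such that
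$$|e-e_k|\le\varepsilon\text{ on }3E_k,\qquad e-e_k\text{ is }(2\varepsilon/r_k)\text{-Lipschitz on }2E_k. \tag{7}$$

Let $\Omega_t=\{(z,u)\in\Omega:|De|>t\}$. Both ends of any move in $\Omega$ lie in $K_{3/2}$. We shall use the following fact.

(∗) *If $\delta t\ge4\varepsilon+2\delta\sigma$, then the moves in $\Omega_t$ with both ends in the union of $M$ of the ellipsoids have measure $\lesssim M/n$.*

Indeed, by Eq. (7) these moves belong to the set (6) with $\tau=2\varepsilon+2\delta\sigma$. By Eqs. (2) and (7), that set contains no sampled move.

Let $C_0\ge6$ be a large constant exceeding the Lipschitz constant of $e$. Since $\Omega_t$ is empty for $t>C_0$, we consider only $C_0\sigma\le t\le C_0$.

(ii) *A first tail bound.* Suppose $\delta t\ge h^2$, and take $\varepsilon=\delta t/C_0$. By Eq. (4) and the Cauchy–Schwarz inequality, there are $\tilde O(\varepsilon^{-d/2})$ ellipsoids. Thus (∗) gives
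$$|\Omega_t|\lesssim\big(h^2/(\delta t)\big)^{d/2}. \tag{8}$$

(iii) *A tail bound uniform in $\delta$.* Let $q=2d/(d+1)$. We claim that for $t\ge h$,
$$|\Omega_t|\lesssim\mu:=(h/t)^q. \tag{9}$$
Put $r_*=t\mu\le h$, $r=\max\{\delta,r_*\}$ and $\varepsilon=rt/C_0$. Then $h^2/C_0\le\varepsilon\le1$. Since $\mu^{d+1}=(h/t)^{2d}$, we have
$$n^{-2}\varepsilon^{-d}=C_0^d\,\mu\,(r_*/r)^d.$$
Call $E_k$ *small* if $|E_k|<C_2\log n/n$, where $C_2$ is large, and *thin* if $r_k<r$.

Suppose $E_k$ is neither, and let $\pi=\nabla e_k$. A move with an end in $E_k$ has both ends in $2E_k$, because $\delta\le r_k$. By Eq. (7), it satisfies $|De-\pi\cdot u|\le2t/C_0$. There is a ball $B'\subset B$, with one quarter of the radius of $B$, on which $|\pi\cdot u|\ge c|\pi|$. By (i), the set $E_k\times B'$ contains a sampled move. Hence Eq. (2) gives $c|\pi|\le2\sigma+2t/C_0\le4t/C_0$. For large $C_0$, it follows that $|De|\le t$ for every move with an end in $E_k$.

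Consequently a move in $\Omega_t$ has an end in a small ellipsoid, or has both ends in thin ones. By Eq. (4), the small ellipsoids have total volume
$$\lesssim n^{-2}\sum_k|E_k|^{-1}\lesssim\mu.$$
The thin ones have total volume $\lesssim r^2/\varepsilon\lesssim\mu r/r_*$. This proves Eq. (9) when $r=r_*$. When $r=\delta$, let $M$ be the number of thin ellipsoids. The Cauchy–Schwarz inequality gives
$$(M/n)^2\lesssim(\mu r/r_*)\,n^{-2}\varepsilon^{-d}\lesssim\mu^2(r_*/r)^{d-1}\le\mu^2,$$
and (∗) proves Eq. (9) again.

(iv) *Integration.* Eqs. (8) and (9) yield
$$\delta\|De\|_1\lesssim\delta\sigma+h^2+n^{-1},\qquad\|De\|_q\lesssim\sigma+h,\qquad\|De\|_2\lesssim\sigma+n^{-1/(d+1)}.$$
Since $q\ge1$ and $\rho\lesssim\delta+h$, the first two bounds give $\rho\|De\|_1\lesssim\rho\sigma+n^{-\kappa}$. If $d\ge3$, then $p\le q$ and $n^{1/p-1}=h$, so the second bound completes the proof. If $d\le2$, then $p=2$ and $\kappa=\frac12+\frac1{d+1}$, so the third bound does. □

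Lemma 3 controls the error of $g$ along moves. Such errors can accumulate over long distances, and Steps 2 and 3 remove the accumulation.

**Lemma 4.** *Let $\eta=\|De\|_1$ and $e_0=\int e\,\omega$. Conditionally on the first group,*
$$\mathbb E\|S-e+e_0\|_{L^1(K_1)}\lesssim\rho\eta+n^{1/p-1}(\|De\|_p+\sigma)+\sigma_0+n^{-2}.$$

**Proof.** (i) *The kernel.* For $a\in K_1$, the function $J(a,\cdot)$ is supported in $K_1$. Its integrand at $t$ vanishes unless $|a-z|\le Ct$, is bounded by $Ct^{-d}$, and has $z$-derivative bounded by $Ct^{-d-1}$. Since $d-d/p\le1$, Minkowski's inequality gives, uniformly in $z$,
$$\|J(\cdot,z)\|_{L^1(K_1)}\le C,\qquad\|\nabla_zJ(\cdot,z)\|_{L^1(K_1)}+\|J(\cdot,z)\|_{L^p(K_1)}\le C\log(1/\rho). \tag{10}$$
The substitution $z=a+t(b-a)$ gives
$$S_0(a):=\int J(a,z)\cdot\nabla e(z)\,dz=\int e\big(a+\rho(b-a)\big)\omega(b)\,db-e_0. \tag{11}$$

The norm in the lemma is always bounded by $C$. Since $N\ge c\log^2n$, Chernoff's bound shows that all cubes have at least $N$ units with probability at least $1-n^{-2}$. We condition on the cube, if any, to which each unit belongs, and assume this event. The selected units are then independent, and those in $Q$ have the law of a unit given $Z\in Q$. Write $\mathbb E_Q$ for expectation under that law.

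(ii) *Translations of $e$.* Let $R$ be the radius of $B$. If $|v|\le R\delta/2$ and $u\in\frac12B$, then $u-v/\delta\in B$ and
$$e(z+v)-e(z)=\delta\,[De(z,u)-De(z+v,u-v/\delta)].$$
Average over $u$ and integrate the absolute value in $z$. Splitting a longer translation into $O(\rho/\delta)$ such steps, we obtain
$$\int_{K_{7/6}}|e(z+v)-e(z)|\,dz\le C\rho\eta\qquad(|v|\le2\sqrt d\,\rho).$$
All starting points used lie in $K_{4/3}$, since $2\sqrt d\,\rho\le1/6$. Substituting $v=\rho(b-a)$ in Eq. (11) now gives
$$\|S_0-e+e_0\|_{L^1(K_1)}\le C\rho\eta. \tag{12}$$
Likewise, the convolution $\bar e$ of $e$ with a standard mollifier of radius $\rho$ satisfies
$$\|e-\bar e\|_{L^1(K_{7/6})}\le C\rho\eta,\qquad\|\nabla\bar e\|_{L^1(K_{7/6})}\le C\eta. \tag{13}$$

(iii) *The mean of $S$.* Let $P(u\mid z)$ be the conditional density of $U$. It is bounded and Lipschitz in $z$. With $U_2,\dots,U_N$ drawn independently from it, define
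$$\Gamma_z(u)=\mathbb E\,\Gamma\Big(\frac1N\Big[uu^t+\sum_{j=2}^NU_jU_j^t\Big]\Big),\qquad\nu(z,u)=\Gamma_z(u)\,u\,P(u\mid z).$$
Draws at $z$ and $z'$ can be coupled so that each pair differs with probability at most $C|z-z'|$. The averaged matrices then differ by at most $C|z-z'|$ in mean. Hence $\nu$ is bounded and Lipschitz in $z$, uniformly in $N$. If $G$ is the empirical second moment matrix of $N$ draws at $z$, symmetry and Hoeffding's inequality give
$$\int_B\nu(z,u)u^t\,du=\mathbb E[\Gamma(G)G]=I+O(n^{-2}). \tag{14}$$

Define $\Gamma_Q$ like $\Gamma_z$, using the law of $U$ given $Z\in Q$. By symmetry,
$$\mathbb E\gamma_Q=\mathbb E_Q\big[\Gamma_Q(U)\,U\,(De(Z,U)-\xi)\big].$$
For $z\in Q$, the same coupling gives $\Gamma_Q=\Gamma_z+O(\rho)$. The density of $(Z,U)$ given $Z\in Q$ is $|Q|^{-1}(P(u\mid z)+O(\rho))$. Therefore
$$|Q|\,\mathbb E\gamma_Q=\int_Q\int_B\big(\nu(z,u)+O(\rho)\big)De(z,u)\,du\,dz+O(\sigma_0|Q|). \tag{15}$$

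Take any measurable $\chi$ on $K_1$ with $|\chi|\le1$. Put $V(z)=\int\chi(a)J(a,z)\,da$ and $F(z,u)=V(z)\cdot\nu(z,u)$. Both vanish for $z\notin K_1$. By Eq. (10), both are bounded and have Lipschitz constant $\tilde O(1)$ in $z$. Hence Eq. (15) gives
$$\int\chi\,\mathbb ES=\iint F\,De+\tilde O(\rho\eta+\sigma_0).$$
Transferring the difference quotient to $F$ and using Eq. (13), we have $\iint F\,D(e-\bar e)=\tilde O(\rho\eta)$. Next,
$$\begin{aligned}\iint F\,D\bar e&=\int_0^1\!\!\iint F(z-t\delta u,u)\;u\cdot\nabla\bar e(z)\,du\,dz\,dt\\&=\int V\cdot\nabla\bar e+\tilde O(\rho\eta)\\&=\int V\cdot\nabla e+\tilde O(\rho\eta).\end{aligned}$$
The second equality uses the Lipschitz bound on $F$, Eqs. (13) and (14), and $\delta\le\rho$. The third uses integration by parts and Eq. (13). Since $\int V\cdot\nabla e=\int\chi S_0$, taking the supremum over $\chi$ gives
$$\|\mathbb ES-S_0\|_{L^1(K_1)}\lesssim\rho\eta+\sigma_0. \tag{16}$$

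(iv) *The fluctuation of $S$.* For independent centred real variables and $1\le p\le2$, we have $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965). With $M_Q=\mathbb E_Q(U_jR_j)$, write
$$\gamma_Q-\Gamma(\mathbb EG_Q)M_Q=\Gamma(G_Q)\Big(\frac1N\sum U_jR_j-M_Q\Big)+\big(\Gamma(G_Q)-\Gamma(\mathbb EG_Q)\big)M_Q.$$
Apply the inequality to the coordinates of the centred average. For the last term use $\mathbb E|G_Q-\mathbb EG_Q|^p\le CN^{-p/2}\le CN^{1-p}$. This gives
$$\mathbb E|\gamma_Q-\mathbb E\gamma_Q|^p\le CN^{1-p}\Big(\sigma^p+|Q|^{-1}\int_{Q\times B}|De|^p\Big).$$
By Eq. (10), $\|J_Q\|_{L^p(K_1)}\lesssim|Q|$. Apply the same inequality to the sum over cubes, integrate in $a$, and use $N\ge cn|Q|$. We obtain
$$\mathbb E\|S-\mathbb ES\|_{L^p(K_1)}^p\lesssim n^{1-p}\big(\sigma^p+\|De\|_p^p\big).$$
Together with Eqs. (12) and (16), this proves the lemma. □

**Proof of Theorem 1.** On $K_1$ we have $\hat f-f_T=S-e$. The constant $e_0$ cancels in differences, so
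$$\mathcal R(\widehat\Delta)\le C\,\mathbb E\|S-e+e_0\|_{L^1(K_1)}.$$
Apply Lemmas 3 and 4. The exceptional event of Lemma 3 contributes $O(n^{-2})$, and $\rho+n^{1/p-1}\lesssim\delta+n^{-1/\max\{d,2\}}$. □

Note that this proof covers any distribution of questions $(a,b)$ that is independent of the data and has bounded marginal densities on $K_1$. In particular, $b$ may be a small change of $a$.

## 4. Optimality of the solution

In this section $A$ is sufficiently large, and $(Z_j,U_j)$ is uniform on $K_2\times B$. Under constant returns we give every observed plan $y_1=1$. The next lemma supplies the technologies that we need.

**Lemma 5.** *There are a smooth function $f_0$ and a constant $c_1>0$ with the following property. Suppose $\psi$ is smooth, with $|\psi|\le c_1$, $|\nabla\psi|\le c_1$ and $\nabla^2\psi\succeq-c_1I$ on $K_4$. Then $f_0+\psi=f_T$ on $K_4$ for some technology $T$, which is a cone in the case of constant returns.*

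**Proof.** Write $z=(z^x,z^y)$ for the input and output coordinates. Put $\tilde y=y$ under constant returns and $\tilde y=(1,y)$ otherwise. Let $F_1(z)=|\tilde y(z)|$, let $F_2(z)$ be the geometric mean of the entries of $x(z)$, and let $f_0=\log(F_1/F_2)$.

On $K_4$, the function $F_1$ is strongly convex in $z^y$ and $F_2$ is strongly concave in $z^x$. Their tangents at $z_0\in K_4$ have the forms $w\cdot\tilde y(z)$ and $v\cdot x(z)$, with all coefficients between two positive constants. Hence
$$l(z)=\log\frac{w\cdot\tilde y(z)}{v\cdot x(z)}\quad\text{satisfies}\quad f_0(z)-l(z)\ge c|z-z_0|^2,\qquad l(z_0)=f_0(z_0).$$
Let $\nabla\psi(z_0)=(\pi^x,\pi^y)$, and define $w',v'$ by
$$\begin{aligned}w'\cdot\tilde y(z)&=\exp(\psi(z_0))\big[w\cdot\tilde y(z)+F_1(z_0)\,\pi^y\cdot(z^y-z_0^y)\big],\\ v'\cdot x(z)&=v\cdot x(z)-F_2(z_0)\,\pi^x\cdot(z^x-z_0^x).\end{aligned}$$
These coefficients differ from $w,v$ by $O(c_1)$, so they are positive for small $c_1$. Define $l'$ from them in the same way as $l$. Then $l'-l$ has the value and gradient of $\psi$ at $z_0$, and its Hessian is $O(c_1)$ on $K_4$. So
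$$f_0+\psi-l'\ge(c-Cc_1)|z-z_0|^2\ge0,$$
with equality at $z_0$. The set $T=\{(x,y)\ge0:w'\cdot\tilde y\le v'\cdot x\text{ for all }z_0\in K_4\}$ is the required technology. □

Unless stated otherwise, we give every first plan the level $\exp A$ and let efficiencies be unchanged. Both plans then belong to $T$, and the data are equivalent to the triples $(Z_j,U_j,D\psi(Z_j,U_j))$.

We use the standard two-point argument (see Tsybakov, 2009). Suppose two hypotheses, or two mixtures of hypotheses, give data laws at total variation distance at most $1-c$. If they assign to the target two values at distance $t$, then the average of the two mean errors of any estimate is at least $ct/2$.

**Theorem 2.** *For every rule, the supremum of the risk over $\mathcal M(\delta,\sigma,\sigma_0)$ is at least*

(i) *$cn^{-2/d}$, even if all observed plans are known to be efficient;*

(ii) *$c\sigma_0$;*

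(iii) *$cn^{-1}$, if $d=1$ and $\delta\le1/n$;*

(iv) *$cn^{-5/6}(\log n)^{-3/2}$, if $d=2$ and $\delta\le1/n$.*

**Proof.** (i) Let all plans be efficient. Divide $K_1$ into cubes $Q$ of side $r$ and centres $z_Q$, where $r$ is a small multiple of $h$. Fix a nonzero smooth $\Psi$ supported in $(-\frac12,\frac12)^d$, and take
$$\psi(z)=cr^2\sum_Q\epsilon_Q\Psi\big((z-z_Q)/r\big) \tag{17}$$
with independent random signs $\epsilon_Q$. Lemma 5 applies. With probability at least $1/2$, a given $Q$ contains none of the $2n$ profiles, and then the data do not depend on $\epsilon_Q$. If $b\in Q$ and $a\notin Q$, changing $\epsilon_Q$ changes the target by $2cr^2|\Psi((b-z_Q)/r)|$. Apply the two-point argument given the other signs, and average over $a,b$.

(ii) The choice $\psi=0$, $\xi_j=0$ and the choice $\psi=c\sigma_0z_1$, $\xi_j=c\sigma_0U_{j1}$ produce the same data. Their targets differ by $c\sigma_0(b_1-a_1)$.

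(iii) Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $\psi_i(z)=c\int_{-\infty}^z\chi(nt-i)\,dt$ for $i=0,1$. These functions are convex, and Lemma 5 applies. Their difference is $0$ for $z\le0$ and $c/n$ for $z\ge2/n$. With probability at least $1/4$, no $Z_j$ lies in $[-1/n,3/n]$, and then the data coincide. The targets differ by $c/n$ when $a<-1/2$ and $b>1/2$.

(iv) We hide a small step inside a sharp bend of the frontier. Put $\lambda=n^{-1/3}$ and use the coordinates $\zeta=(z_1/\lambda^2,z_2/\lambda)$. The starting points $\zeta_j$ are uniform on a rectangle of area $16n$. The displacements $\mu_j$ of the moves satisfy $|\mu_j|\le n^{-1/3}$.

Let $\Psi$ be smooth, supported in the disc $|\zeta|\le3$, and equal to $\zeta_1$ for $|\zeta|\le2$. For integers $0\le k\le\log_2n$ and points $o\in2^{-k}\mathbb Z^2$ with $|o_1|\le3$, put $\Psi_{k,o}(\zeta)=4^{-k}\Psi(2^k(\zeta-o))$. We keep only the finitely many that do not vanish on $K_4$. With $\chi$ as in (iii), consider
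$$\psi(z)=c_2\lambda^2\Big[H(\zeta_1)+\tau\chi(\zeta_1)+\frac1{\log n}\sum_{k,o}\epsilon_{k,o}\Psi_{k,o}(\zeta)\Big],\qquad0\le\tau\le1,\quad|\epsilon_{k,o}|\le1.$$
For each $k$ the supports have bounded overlap. So the sum of the last two terms has its value and first two $\zeta$-derivatives bounded by a constant $C_3$, and its Hessian vanishes for $|\zeta_1|>6$. Choose $H$ smooth and convex, with bounded derivative, $H(0)=0$, and $H''\ge C_3$ on $[-6,6]$. The $\zeta$-Hessian of the bracket is then at least $-C_3\operatorname{diag}(0,1)$. It follows that $\nabla_z^2\psi\succeq-c_2C_3I$ and $|\psi|+|\nabla_z\psi|\le Cc_2$ on $K_4$. Thus Lemma 5 applies for small $c_2$.

Let the $\epsilon_{k,o}$ be independent, with density proportional to $(1-t^2)^2$ on $[-1,1]$. The square root of this density has a square integrable derivative on $\mathbb R$. Squared Hellinger distance is subadditive over products. Hence, for any fixed vector $v$, the laws of $\epsilon$ and $\epsilon+v$ are at total variation distance at most $C|v|$.

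Call unit $j$ *active* if $-1\le\zeta_{j1}\le2$. Only along active moves can $\chi(\zeta_1)$ change. Let $r_j=\min\{1,\min_{i\ne j}|\zeta_i-\zeta_j|\}$. The expected number of active units is $O(n^{1/3})$. For $t\le1$, the expected number of those with $r_j<t$ is at most $Cn^{1/3}t^2$. Integrating this bound and using Markov's inequality shows that, with probability at least $1/2$,
$$\min_{j\text{ active}}r_j\ge n^{-1/4},\qquad\sum_{j\text{ active}}r_j^{-2}\le Cn^{1/3}\log n.$$

Fix moves with these properties. For each active $j$, choose $k$ with $r_j/20<2^{-k}\le r_j/10$, and let $o$ be a point of $2^{-k}\mathbb Z^2$ nearest to $\zeta_j$. For large $n$, all displacements are shorter than $2^{-k}$. Both ends of move $j$ are within $2\cdot2^{-k}$ of $o$, and all other ends are at distance at least $8\cdot2^{-k}$. So the increment of $\Psi_{k,o}$ is $2^{-k}\mu_{j1}$ along move $j$, and zero along every other move. Different active units receive different pairs $(k,o)$.

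The increment of $\chi(\zeta_1)$ along move $j$ is $t_j\mu_{j1}$, with $|t_j|\le C$. Set $v_{k,o}=\tau t_j2^k\log n$ for the chosen pairs, and $v_{k,o}=0$ otherwise. Then the parameters $(\tau,\epsilon)$ and $(0,\epsilon+v)$ give the same values $D\psi(Z_j,U_j)$, and
$$|v|^2\le C\tau^2n^{1/3}\log^3n.$$
Take $\tau=cn^{-1/6}(\log n)^{-3/2}$ with $c$ small. The mixtures for this $\tau$ and for $\tau=0$ then give data laws at total variation distance at most $3/4$. When $a_1<-1/2$ and $b_1>1/2$, the target does not depend on $\epsilon$. It differs between the two mixtures by $c_2\lambda^2\tau$, which is of order $n^{-5/6}(\log n)^{-3/2}$. □

The next theorem shows that the second observation is essential. Its second part adapts the classical bound of Korostelev et al. (1995) to our risk.

**Theorem 3.** *Suppose* (A1) *holds and $n$ independent units are observed once, with $Z_j$ uniform on $K_2$. If the distribution of efficiency is unrestricted, every rule has worst-case risk at least $c$. If $\log\theta_j$ is known to be uniform on $[-1,0]$ and independent of $Z_j$, every rule has worst-case risk at least $cn^{-2/(d+2)}$.*

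**Proof.** If all levels equal $\exp A$, the choices $\psi=0$ and $\psi=cz_1$ give the same data. This proves the first assertion. For the second, use the family (17), with $r$ a small multiple of $n^{-1/(d+2)}$. By Eq. (1), changing one sign shifts $\log\ell_j$ by $O(r^2)$ on an event of probability $O(r^d)$. The law of the sample changes by at most $Cnr^{d+2}\le1/2$ in total variation. Conclude as in Theorem 2(i). □

Note that $\kappa>2/(d+2)$ for every $d$. It is natural to ask whether any technology that agrees with the data would achieve this improvement. The answer is no.

**Theorem 4.** *Let the true technology correspond to $\psi=0$ in Lemma 5, with the sampling law specified after that lemma, and let $\delta\le cn^{-1/d}$. With probability at least $1-1/n$, there is a technology that satisfies* (A1), *contains all observed plans and leaves every unit's efficiency unchanged, but whose answers have average error at least $cn^{-1/d}/\log n$ over $a,b\in K_1$.*

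**Proof.** Let $r\ge\delta$ be a small multiple of $h$, and join $Z_i$ to $Z_j$ if $|Z_i-Z_j|\le8r$. The expected number of simple paths with $k$ edges is at most $n(Cnr^d)^k\le n2^{-k}$. So, with probability at least $1-1/n$, all components have diameter at most $Cr\log n$.

For each component $I$, choose a point $z^I$ in it. Choose also a smooth cutoff $\chi_I$ that equals $1$ within distance $r$ of $I$, vanishes beyond distance $3r$, and has derivatives of order $i\le2$ bounded by $Cr^{-i}$. The supports are disjoint. The function
$$\psi(z)=\frac{cr}{\log n}\Big(z_1-\sum_I\chi_I(z)(z_1-z^I_1)\Big)$$
satisfies Lemma 5. It takes equal values at the two ends of every observed move, so its technology agrees with the data. It differs from $crz_1/\log n$ by $O(r^2)$, which gives the stated error. □

For $d\ge3$, this error is of larger order than even the classical rate $n^{-2/(d+2)}$.

## 5. Extension

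The other question of inverse DEA asks how much output can be produced from new inputs. Here one uses the output efficiency $\theta^O_T(x,y)=\inf\{t>0:(x,y/t)\in T\}$. Under constant returns it equals $\theta_T$, and nothing changes. In general, take
$$z=(x,\;y_2/y_1,\dots,y_s/y_1),\qquad\ell=1/y_1,$$
and define $f_T(z)=\log\theta_T^O(x(z),y(z))$, where $y_1(z)=1$. Then Eq. (1) holds for $\theta_T^O$.

**Theorem 5.** *With these definitions, and with output efficiency in* (A1) *and* (A3), *Theorem 1 holds for output estimation.*

**Proof.** Only Lemma 1 needs checking. Put $F=\exp f_T$, and support $T$ at $(x(z_0),y(z_0)/F(z_0))$ by $w\cdot y-v\cdot x\le w_0$. Free disposal gives $w\ge0$. Also $w\ne0$, since otherwise the nonzero linear function $v\cdot x$ would have an interior minimum. Normalize $w\cdot y(z_0)=1$.

The affine function $M(z)=v\cdot x(z)+w_0$ is positive on $K_4$, and $M(z_0)=1/F(z_0)$ lies between two positive constants. So its gradient is bounded. The function $\log(w\cdot y(z))-\log M(z)$ touches $f_T$ from below at $z_0$ and has bounded first and second derivatives on a ball of fixed radius. The rest of the proof is unchanged. □

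## 6. An application

Hadi-Vencheh et al. (2008) consider university departments with two inputs (students and faculty) and two outputs (graduates and papers). Their department D5 has inputs $(45,9)$ and outputs $(18,6)$. It is to produce $(20,8)$ with four students per faculty member. Under constant returns, and before rescaling, this is the question with $a=(1/5,1/3)$ and $b=(1/4,2/5)$. A rule answers it by
$$\alpha_1=50\exp\widehat\Delta(a,b),\qquad\alpha_2=\alpha_1/4.$$
For such data $d=2$ under constant returns and $d=3$ under variable returns. Table 1 lists the rates for these and other sizes.

**Table 1.** Risk bounds when efficiency is unchanged, with logarithmic factors omitted

| $d$ | Example | One observation, lower bound (Theorem 3) | Two observations, upper bound (Theorem 1) |
|---|---|---|---|
| 1 | $m=s=1$, variable returns | $n^{-2/3}$ | $n^{-1}$ |
| 2 | $m=s=2$, constant returns | $n^{-1/2}$ | $n^{-5/6}$ |
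| 3 | $m=s=2$, variable returns | $n^{-2/5}$ | $n^{-2/3}$ |
| 4 | $m=s=3$, constant returns | $n^{-1/3}$ | $n^{-1/2}$ |

The published data cover one period, so our rule cannot be run on them. Our bounds are asymptotic, and we make no claim about small samples. We also do not claim that the last term in Theorem 1 is sharp, or that the exponents for $d\le2$ remain optimal when $\delta>1/n$.
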